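# Anticipating the Errors of Solomonoff Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Solomonoff induction can fail to converge on a Martin-Löf random sequence, and Kusum [13] has shown that it can fail even on a difference random one. We ask whether an observer of the data can anticipate these failures by naming, at each time, a deadline for the next error. We show that this task is exactly as hard as the halting problem. For every computable measure and every optimal c.e. semimeasure, any such schedule of deadlines on a Martin-Löf random sequence computes $\varnothing'$ when joined with the sequence. This leads to a new characterization of difference randomness: it is precisely the notion for which Solomonoff's theorem, or the convergence theorem for c.e. supermartingales, holds in the metastable sense against all functions computable from the data. We then determine the limits of this guarantee. On a difference random sequence, the cumulative loss can stay above any prescribed sublinear function, but above no linear one. Convergence on average can fail on a weakly 2-random sequence, while it holds on all Demuth random sequences.

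## 1 Introduction

### 1.1 Outline

To say that a predictor fails to converge is to say that errors of some fixed size recur forever. This leaves open whether anyone could exhibit the failure. A critic who wished to do so might announce, at each time $n$, a later time $F(n)$ by which another error will have occurred. We allow the critic to consult the entire data sequence $\alpha$, and we ask: what else must the critic know in order to be right every time?

The question is prompted by Kusum's work [13] on difference randomness. The earlier counterexample to Solomonoff convergence, due to Hutter and Muchnik [11], computes the halting problem. This suggested that excluding Turing complete sequences might restore convergence. Kusum showed that it does not. We prove that Turing completeness nevertheless marks an exact boundary: it separates the random sequences on which the critic can succeed unaided from those on which the critic cannot.

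Section 2 defines errors and deadlines, discusses earlier work, and relates errors to supermartingales. Section 3 proves that anticipating errors solves the halting problem. Section 4 proves a converse and derives the characterization of difference randomness. Section 5 shows that the guarantee extends neither to errors of vanishing size nor to convergence on average. Section 6 collects the results and lists some open questions.

### 1.2 Preliminaries

We follow the notation of [13] and refer to [7] for standard facts of computability theory. The empty string is $\epsilon$, the uniform measure is $\lambda$, and $\mu$ is a computable probability measure on $\{0,1\}^\infty$. A sequence is in the *support* of $\mu$ if all its prefixes have positive measure. A *tree* is a set of strings closed under prefixes. An *order* is a nondecreasing unbounded function from $\mathbb N$ to $\mathbb N$.

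A c.e. semimeasure is *optimal* if it multiplicatively dominates every c.e. semimeasure. Throughout, $M$ is optimal and $c>0$ is a rational such that $M\ge c\mu$. We call $M$ a *universal mixture* if $M=\sum_i g_i\upsilon_i$, where the $\upsilon_i$ enumerate all c.e. semimeasures and the weights $g_i$ are positive. The Solomonoff prior of any monotone machine that is universal by adjunction agrees with a universal mixture on all nonempty strings [19, Lemma 10]. Our results about mixtures therefore apply to all these priors.

Supermartingales are nonnegative, and we give them the value $0$ on strings of measure zero. For $\mu(\sigma)>0$, write
$$d^+(\sigma)=\sum_{x\in\{0,1\}}\mu(x\mid\sigma)\,d(\sigma x),$$
and put $d^+(\sigma)=0$ otherwise. Thus $d$ is a $\mu$-supermartingale exactly when $d^+\le d$. If $d$ is c.e., then so is $d^+$, because $\mu(\sigma)>0$ is a c.e. condition.

A sequence is $\mu$-Martin-Löf random if and only if it is in the support of $\mu$ and every c.e. $\mu$-supermartingale is bounded along it. Such a sequence belongs to only finitely many members of any *Solovay test*, that is, any uniformly $\Sigma^0_1$ sequence of classes with summable measures. Following [13], a sequence is *SD random* if every c.e. supermartingale converges along it.

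**Definition 1.2.1.** *A sequence $\alpha$ is $\mu$-difference random if it is $\mu$-Martin-Löf random and $\varnothing'\not\le_T\alpha$.*

Franklin and Ng [9], working with $\lambda$, introduced this notion through tests and proved it equivalent to the condition above. We use only the form just stated. We will also need the following classical inequality.

**Theorem 1.2.2. (Dubins [8])** *Let $(Z_i)$ be a nonnegative supermartingale on a filtered probability space, and let $0<a<b$. The probability that there are indices $i_1<j_1<\dots<i_k<j_k$ with $Z_{i_r}\le a$ and $Z_{j_r}>b$ for all $r$ is at most $(a/b)^k$.*

## 2 Errors and Deadlines

### 2.1 Measuring Errors

For $\mu(\sigma)>0$, the Hellinger distance between the two predictions after $\sigma$ is
$$h(\sigma)=\sum_{x\in\{0,1\}}\Big(\sqrt{M(x\mid\sigma)}-\sqrt{\mu(x\mid\sigma)}\Big)^2\in[0,2].$$
For $\alpha$ in the support of $\mu$, put $h_n=h(\alpha_{1:n-1})$, and let $H_n=h_1+\dots+h_n$ be the *cumulative loss*. For rational $\delta>0$, define the error sets
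$$E_\delta(M,\alpha)=\{n\ge1: h_n>\delta\},\qquad 
E^{\rm on}_\delta(M,\alpha)=\Big\{n\ge1:\Big|\frac{M(\alpha_n\mid\alpha_{1:n-1})}{\mu(\alpha_n\mid\alpha_{1:n-1})}-1\Big|>\delta\Big\}.$$
Off-sequence convergence means that every $E_\delta$ is finite. On-sequence convergence means that every $E^{\rm on}_\delta$ is finite.

**Definition 2.1.1.** *A deadline for a set $E\subseteq\mathbb N$ is a function $F$ such that the interval $[n,F(n)]$ meets $E$ for every $n\ge1$.*

A set has a deadline exactly when it is infinite. An infinite set with no $\alpha$-computable deadline is what computability theorists call hyperimmune relative to $\alpha$.

### 2.2 Some History: Known Failures of Convergence

Hutter and Muchnik [11] found an optimal semimeasure that errs at a nonvanishing fraction of the positions of a left c.e. Martin-Löf random sequence. Lattimore and Hutter [14] showed that every universal mixture fails on some Martin-Löf random sequence. Miyabe [15] suggested that difference randomness might suffice for convergence. Kusum [13] refuted this using a sequence of Day and Miller [6], and proved that 2-computable randomness does suffice. Her counterexample gives no information about the spacing of the errors. Other recent work on errors along individual sequences concerns computable predictors [10] or bits fixed by a computable pattern [2]. To our knowledge, no positive guarantee for $M$ was known at the level of difference randomness.

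The closest result on the side of randomness is due to Bienvenu, Hölzl, Miller and Nies [4]. They show that a Martin-Löf random real is difference random exactly when every effectively closed class containing it has positive lower density there. Their criterion concerns how far a martingale can move, whereas ours concerns how often it can move.

The reformulation of convergence through intervals $[n,F(n)]$ is Kreisel's no-counterexample interpretation, which Tao calls metastability; see [1, 17]. In that literature $F$ ranges over all functions, and the aim is to extract uniform bounds. Here we restrict the computational power of $F$.

### 2.3 Errors and Supermartingales

Our first lemma turns an error into a loss of capital. The computation goes back to Vovk [18] and is used in [11, 13, 15]. The supermartingale in [13, Section 5.2] carries an additional exponential factor, which prevents it from being c.e. We omit that factor.

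**Lemma 2.3.1.** *The function $q=\sqrt{M/\mu}$ is a c.e. $\mu$-supermartingale, and $q(\sigma)-q^+(\sigma)\ge\frac{\sqrt c}{2}h(\sigma)$ whenever $\mu(\sigma)>0$.*

*Proof.* Since $M/\mu$ is c.e., so is $q$. Let $N=\sum_x\sqrt{M(x\mid\sigma)\mu(x\mid\sigma)}$. Then $q^+(\sigma)=Nq(\sigma)$, and expanding the squares gives $h(\sigma)\le2-2N$. Hence $q(\sigma)-q^+(\sigma)\ge q(\sigma)h(\sigma)/2$, and $q(\sigma)\ge\sqrt c$. □

For the opposite direction, say that $d$ *leaks* at $\sigma$ if $d(\sigma)-d^+(\sigma)\ge1/2$. Mass lost by one component of a mixture cannot be restored by the others, a fact also exploited in [19, Lemma 15].

**Lemma 2.3.2.** *Let $M$ be a universal mixture and $d$ a c.e. $\mu$-supermartingale with $d(\epsilon)\le1$. There is $w>0$ such that $h(\sigma)\ge\big(\frac{w}{4C}\big)^2$ whenever $d$ leaks at $\sigma$ and $M(\sigma)\le C\mu(\sigma)$.*

*Proof.* The product $\mu d$ is a c.e. semimeasure, so it occurs in $M$ with some weight $w>0$. All the other components are superadditive. Therefore
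$$M(\sigma)-M(\sigma0)-M(\sigma1)\ge w\mu(\sigma)\big(d(\sigma)-d^+(\sigma)\big)\ge\frac{w}{2C}M(\sigma).$$
The vector $(\sqrt{M(x\mid\sigma)})_x$ thus has Euclidean norm at most $\sqrt{1-w/(2C)}\le1-w/(4C)$. Its distance from the unit vector $(\sqrt{\mu(x\mid\sigma)})_x$ is at least $w/(4C)$. □

Leaks also produce on-sequence errors, by a variant of the contamination argument of [11, 13].

**Lemma 2.3.3.** *Let $\alpha$ be $\mu$-Martin-Löf random, and suppose that a c.e. $\mu$-supermartingale $d$ with $d(\epsilon)\le1$ leaks at infinitely many prefixes of $\alpha$. Then there is an optimal c.e. semimeasure $D$ such that $D/\mu$ changes by at least $1/8$ at infinitely many steps along $\alpha$. In particular, $\alpha$ is not SD random, and some $E^{\rm on}_\delta(D,\alpha)$ is infinite.*

*Proof.* Infinitely many of the leaks occur at lengths of one parity. Let $d'$ equal $d^+$ at lengths of that parity and equal $d$ elsewhere. It is c.e., and it is a supermartingale because $(d')^+\le d^+\le d'$.

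Both $D_0=(M+\mu d)/2$ and $D_1=(M+\mu d')/2$ are optimal. The difference $D_0/\mu-D_1/\mu$ is at least $1/4$ at each of the chosen leaks, and it is $0$ one step later. So for one fixed $i$, the function $D_i/\mu$ changes by at least $1/8$ infinitely often. As it is bounded along $\alpha$, the ratio of its consecutive values does not tend to $1$. □

## 3 Anticipating Errors Solves the Halting Problem

### 3.1 Oscillations on a Schedule

When a c.e. supermartingale is approximated from below, a high value is permanent but a low value may later be raised. An oscillation that we have seen can therefore disappear. A schedule removes this difficulty. It provides a level below which the supermartingale must pass in every scheduled interval, so that only the high values need to be observed.

Given a c.e. $\mu$-supermartingale $d$, define
$$Z_{2n}(\beta)=d(\beta_{1:n}),\qquad Z_{2n+1}(\beta)=d^+(\beta_{1:n}).$$
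This is a supermartingale under $\mu$ for the filtration in which the first $n$ bits are known at times $2n$ and $2n+1$.

**Lemma 3.1.1.** *Let $\alpha$ be $\mu$-Martin-Löf random, let $\eta>0$, and let $G:\mathbb N\to\mathbb N$ be any function. Suppose that, for every $n$, two of the values $Z_i(\alpha)$ with $n\le i\le G(n)$ differ by at least $\eta$. Then $\varnothing'\le_T\alpha\oplus G$.*

*Proof.* Iterating $G$, we compute disjoint intervals $I_0<I_1<\cdots$ on each of which $Z(\alpha)$ varies by at least $\eta$. Let $m_p$ be the minimum of $Z(\alpha)$ on $I_p$. Since $\alpha$ is random, $\ell=\limsup_p m_p$ is finite. Fix rationals with
$$\ell<a<b<\ell+\eta.$$
After discarding finitely many intervals, we have:

1. Every $I_p$ contains an $i$ with $Z_i(\alpha)<a$.
2. Infinitely many $I_p$ contain a $j$ with $Z_j(\alpha)>b$.

The second statement holds because $m_p>b-\eta$ infinitely often.

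We now build a Solovay test without reference to $G$. Let $Z_i^s$ be obtained from computable, nondecreasing rational approximations to $d$ and $d^+$. Let $\mathcal O(k,t,s)$ be the clopen set of all $\beta$ for which there are $i_1<j_1<\dots<i_k<j_k\le t$ with
$$Z^s_{i_r}(\beta)\le a\quad\text{and}\quad Z^s_{j_r}(\beta)>b\qquad(1\le r\le k).$$
For fixed $k$ and $t$, only finitely many comparisons are involved, and each eventually agrees with the same comparison for $Z$. By Theorem 1.2.2, $\mu(\mathcal O(k,t,s))\le(a/b)^k$ for all large $s$.

If $k$ enters $\varnothing'$ at stage $t$, search for $s\ge t$ with $\mu(\mathcal O(k,t,s))<2(a/b)^k$, and put $\mathcal V_k=\mathcal O(k,t,s)$. If $k\notin\varnothing'$, leave $\mathcal V_k$ empty. This is a Solovay test, so $\alpha\notin\mathcal V_k$ for almost all $k$.

Given $k$, use $\alpha\oplus G$ to search for a stage $t_k$, indices $p_1<p_1'<\dots<p_k<p_k'$, and points $j_r\in I_{p'_r}$ such that $j_r\le t_k$ and $Z^{t_k}_{j_r}(\alpha)>b$ for all $r$. By (2), the search terminates. By (1), each $I_{p_r}$ contains a point $i_r$ with $Z^s_{i_r}(\alpha)<a$ at every stage $s$. Consequently
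$$\alpha\in\mathcal O(k,t,s)\quad\text{whenever } s\ge t\ge t_k.$$
If $k$ enters $\varnothing'$ after stage $t_k$, then $\alpha\in\mathcal V_k$. So for almost all $k$, we have $k\in\varnothing'$ if and only if $k$ has entered by stage $t_k$. □

### 3.2 A Positive Result for Difference Randomness

We can now answer the question of Section 1.1.

**Theorem 3.2.1.** *Let $\mu$ be a computable measure, $M$ an optimal c.e. semimeasure, and $\alpha$ a $\mu$-Martin-Löf random sequence. Let $E$ be $E_\delta(M,\alpha)$ or $E^{\rm on}_\delta(M,\alpha)$, and suppose that $E$ is infinite. Then, for every oracle $A$,*
$$\alpha\oplus A\text{ computes a deadline for }E\iff\varnothing'\le_T\alpha\oplus A.$$

*Proof.* The values of $M$ are computable from $\varnothing'$, and $E$ is defined by a strict inequality. So $E$ is c.e. in $\alpha\oplus\varnothing'$, and searching for an element of $E$ beyond $n$ gives a deadline.

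Conversely, let $F$ be a deadline for $E$. If $E=E_\delta$, take $d=q$. By Lemma 2.3.1, each $m\in E$ satisfies $Z_{2m-2}(\alpha)-Z_{2m-1}(\alpha)>\sqrt c\,\delta/2$. If $E=E^{\rm on}_\delta$, take $d=M/\mu$. Then each $m\in E$ satisfies $|Z_{2m}(\alpha)-Z_{2m-2}(\alpha)|>c\delta$. In either case, Lemma 3.1.1 applies with $G(n)=2F(n+1)$. □

**Corollary 3.2.2.** *Let $M$ be optimal, $\alpha$ be $\mu$-difference random, and $\delta>0$ be rational.*

1. *For every $\alpha$-computable $F$, infinitely many of the intervals $[n,F(n)]$ are disjoint from $E_\delta$.*
2. *For every $\alpha$-computable $f:\mathbb N\to\mathbb Q$ that is unbounded above, $|E_\delta\cap[1,n]|<f(n)$ infinitely often.*
3. *For every $\alpha$-computable $f:\mathbb N\to\mathbb Q$ with $\limsup_n f(n)/n>0$, we have $H_n<f(n)$ infinitely often. In particular, $\liminf_n H_n/n=0$.*

*Proof.* By Theorem 3.2.1, $E_\delta$ has no $\alpha$-computable deadline. If $[n,F(n)]$ met $E_\delta$ for all $n\ge n_0$, then $n\mapsto F(\max(n,n_0))$ would be one. This proves (1).

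For (2), suppose that $|E_\delta\cap[1,m]|\ge f(m)$ for all $m\ge m_0$. Let $F(n)$ be the least $m\ge m_0$ with $f(m)\ge n$. There are at least $n$ errors in $[1,F(n)]$, so one of them lies in $[n,F(n)]$. This contradicts (1).

For (3), choose $\delta$ such that $f(n)\ge2\delta n$ infinitely often. Since $H_n\le\delta n+2|E_\delta\cap[1,n]|$, it suffices to apply (2) to the function $(f(n)-\delta n)/2$. □

Thus Kusum's counterexample must contain error-free stretches that outlast any bound computable from it. For $\mu=\lambda$, this remains true for bounds computed with the additional help of a $K$-trivial oracle. Indeed, Day and Miller [5] showed that the join of a $K$-trivial set with a difference random sequence never computes $\varnothing'$.

## 4 Characterizing Difference Randomness

### 4.1 Turing Complete Sequences

For the converse, we need errors on every Turing complete random sequence. For $\lambda$, a failure of convergence can be obtained by combining [4] with [13, Section 7]. We give a direct construction for all computable measures. It uses the recursion theorem in the manner of Franklin and Ng [9], and truncated enumerations in the manner of [4, Lemma 3.3].

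**Proposition 4.1.1.** *If $\alpha$ is $\mu$-Martin-Löf random and $\varnothing'\le_T\alpha$, then some c.e. $\mu$-supermartingale $d\le1$ leaks at infinitely many prefixes of $\alpha$.*

*Proof.* Let $(W_e)$ enumerate the c.e. sets of strings. Fix a functional $\Phi$ such that $\Phi^\alpha(e,\sigma)$ is $1$ if $\sigma\in W_e$ and is $0$ otherwise. By the recursion theorem, there is an $e$ such that
$$W_e=\{\sigma:\mu(\mathcal U_\sigma)>\mu(\sigma)/2\},\quad\text{where}\quad\mathcal U_\sigma=\{\beta\in[\sigma]:\Phi^\beta(e,\sigma)\downarrow=0\}.$$
Call the members of $W_e$ *full*. For every prefix $\sigma$ of $\alpha$,
$$\alpha\in\mathcal U_\sigma\iff\sigma\text{ is not full}.\tag{1}$$

For each $\sigma$, enumerate a prefix-free set of proper extensions of $\sigma$ that generates $\mathcal U_\sigma$. Stop if it is ever verified that the strings enumerated so far have total measure greater than $\mu(\sigma)/2$. This happens exactly when $\sigma$ is full. Let $A_\sigma$ be the set enumerated. If the enumeration stops, let $B_\sigma$ be a finite prefix-free set of proper extensions of $\sigma$ that generates $[\sigma]\setminus[A_\sigma]$. Otherwise let $B_\sigma$ be empty. These sets are uniformly c.e., and $\mu([B_\sigma])\le\mu(\sigma)/2$ for all $\sigma$.

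The *successors* of $\sigma$ are the members of the prefix-free set $A_\sigma\cup B_\sigma$. A string is *marked* if it is reached from $\epsilon$ by finitely many successor steps. By (1), every prefix $\sigma$ of $\alpha$ has a successor that is again a prefix of $\alpha$. That successor lies in $B_\sigma$ if $\sigma$ is full, and in $A_\sigma$ otherwise. We obtain a chain $\epsilon=\sigma_0\prec\sigma_1\prec\cdots$ of marked prefixes of $\alpha$.

Infinitely many $\sigma_i$ are not full. Suppose instead that $\sigma_i$ is full for all $i\ge j$. The strings reached from $\sigma_j$ by $k$ steps, each leading from some $\tau$ into $B_\tau$, generate a class of measure at most $2^{-k}$. These classes form a Martin-Löf test that captures $\alpha$, a contradiction.

Finally, define
$$\nu(\tau)=\mu\Big(\bigcup\{[\rho]:\rho\succeq\tau\text{ and }\rho\text{ is marked}\}\Big).$$
This is a c.e. semimeasure with $\nu\le\mu$, and $\nu(\sigma)=\mu(\sigma)$ for marked $\sigma$. Since successor sets are prefix-free, the chain leading to a marked string passes through all its marked prefixes. So every marked proper extension of a marked $\sigma$ extends a successor of $\sigma$. If $\sigma$ is marked and not full, this gives
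$$\nu(\sigma0)+\nu(\sigma1)\le\mu(\mathcal U_\sigma)\le\mu(\sigma)/2.$$
Hence $d=\nu/\mu$ leaks at every $\sigma_i$ that is not full. □

### 4.2 Metastable Convergence

**Definition 4.2.1.** *A sequence of reals $(x_n)$ converges $\alpha$-metastably if, for every $\delta>0$ and every $\alpha$-computable $F$, there is an $n$ such that $|x_i-x_j|\le\delta$ for all $i,j\in[n,F(n)]$.*

If $F$ were unrestricted, this would be ordinary convergence, and condition (2) below would be the definition of SD randomness.

**Theorem 4.2.2.** *Let $\mu$ be a computable measure, $M$ any universal mixture, and $\alpha$ a sequence in the support of $\mu$. The following are equivalent.*

1. *$\alpha$ is $\mu$-difference random.*
2. *Every c.e. $\mu$-supermartingale converges $\alpha$-metastably along $\alpha$.*
3. *$\alpha$ is $\mu$-Martin-Löf random, and no set $E_\delta(M,\alpha)$ has an $\alpha$-computable deadline.*
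4. *$\alpha$ is $\mu$-Martin-Löf random, and no set $E^{\rm on}_\delta(D,\alpha)$, for $D$ an optimal c.e. semimeasure, has an $\alpha$-computable deadline.*

*Proof.* Assume (1). Then (3) and (4) follow from Theorem 3.2.1. If $F$ witnessed a failure of (2), then Lemma 3.1.1 with $G=2F$ would give $\varnothing'\le_T\alpha$. So (2) holds as well.

Suppose next that $\alpha$ is not Martin-Löf random. Then (3) and (4) fail trivially. Let $d$ be a c.e. supermartingale that is unbounded along $\alpha$, and fix an integer $b\ge d(\epsilon)$. We have $d(\alpha_{1:n})\le b/\mu(\alpha_{1:n})$. Using $\alpha$, search for $F(n)>n$ with $d(\alpha_{1:F(n)})>1+b/\mu(\alpha_{1:n})$. This function refutes (2).

Finally, suppose that $\alpha$ is Martin-Löf random and computes $\varnothing'$. Take $d$ from Proposition 4.1.1. As $M/\mu$ is bounded along $\alpha$, Lemma 2.3.2 shows that some $E_\delta(M,\alpha)$ is infinite. Lemma 2.3.3 gives an optimal $D$ for which some $E^{\rm on}_\delta(D,\alpha)$ is infinite. By Theorem 3.2.1, both sets have $\alpha$-computable deadlines, so (3) and (4) fail. Moreover, $\alpha$ computes the values of $D/\mu$ along itself. It can therefore find, beyond any $n$, a step at which they change by more than $1/16$. So (2) fails too. □

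## 5 The Limits of the Positive Result

Corollary 3.2.2 concerns errors of a fixed size, and it promises accuracy only along a subsequence of times. We now show that both restrictions are necessary. Throughout this section, $\mu=\lambda$ and $M$ is an arbitrary universal mixture.

### 5.1 Leftmost Paths

Let
$$\mathcal P=\{\beta:M(\beta_{1:n})\le2^{-n}\text{ for all }n\}.$$
This is a $\Pi^0_1$ class of Martin-Löf random sequences, and it is nonempty by superadditivity. Every nonempty $\Pi^0_1$ subclass of $\mathcal P$ has positive measure, since no random sequence lies in a null $\Pi^0_1$ class. Such a subclass also has no isolated points, since these would be computable.

If $T$ is a c.e. tree, its indicator function is a c.e. supermartingale that leaks at every $\sigma\in T$ with $\sigma1\notin T$. By Lemma 2.3.2, there is a rational $\delta_T>0$ such that
$$\alpha\in\mathcal P,\quad\alpha_{1:n-1}\in T,\quad\alpha_{1:n-1}1\notin T\quad\Longrightarrow\quad h_n>\delta_T.\tag{2}$$

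Our trees are assembled from the leftmost-path construction of Hutter and Muchnik [11]. For a $\Pi^0_1$ class $\mathcal Q$ and a string $\sigma$, let $L(\mathcal Q,\sigma)$ be the set of $\tau\succeq\sigma$ such that $[\rho]\cap\mathcal Q=\varnothing$ for every $\rho\succeq\sigma$ of length $|\tau|$ that lexicographically precedes $\tau$. By compactness, this set is uniformly c.e. The following properties are immediate.

- **(L1)** $L(\mathcal Q,\sigma)$ contains $\sigma$ and is closed under taking prefixes that extend $\sigma$.
- **(L2)** If $\sigma'\preceq\sigma\preceq\tau$ and $\tau\in L(\mathcal Q,\sigma')$, then $\tau\in L(\mathcal Q,\sigma)$.
- **(L3)** Let $\beta$ be the leftmost member of $\mathcal Q\cap[\sigma]$, and let $n>|\sigma|$. Then $\beta_{1:n-1}\in L(\mathcal Q,\sigma)$. If $\beta_n=0$, then $\beta_{1:n-1}1\notin L(\mathcal Q,\sigma)$.

For example, (2) with $T=L(\mathcal P,\epsilon)$ shows that $M$ errs at every zero of the leftmost member of $\mathcal P$. On that Martin-Löf random sequence, $\liminf_nH_n/n>0$.

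### 5.2 Small Errors: The Linear Threshold

**Theorem 5.2.1.** *Let $r(n)$ be any sequence of reals tending to $0$. There is a $\lambda$-difference random $\alpha$ such that $h_n>r(n)$ for all but finitely many $n$ with $\alpha_n=0$.*

*Proof.* We interleave the proof of the low basis theorem [12] with long runs along leftmost paths. A related alternation appears in [6]. Let $\Phi_1,\Phi_2,\dots$ list the Turing functionals. For a binary string $u$, put
$$\mathcal P_u=\{\beta\in\mathcal P:\Phi_e^\beta(e)\uparrow\text{ for every }e\le|u|\text{ with }u_e=0\}.$$
Write $\sigma^-$ for $\sigma$ with its last bit removed, and define
$$T_\epsilon=L(\mathcal P,\epsilon),\qquad T_{ux}=\bigcup\{L(\mathcal P_{ux},\sigma):\sigma=\epsilon\text{ or }\sigma^-\in T_u\}.$$
By (L1) and induction, these are c.e. trees with $T_u\subseteq T_{ux}$. We claim that
$$\sigma^-\in T_u\text{ and }\sigma\notin T_u\quad\Longrightarrow\quad\{\tau\in T_{ux}:\tau\succeq\sigma\}=L(\mathcal P_{ux},\sigma).\tag{3}$$
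The inclusion from right to left holds by definition. For the other, suppose that $\tau\succeq\sigma$ lies in a term $L(\mathcal P_{ux},\sigma')$ of the union. Then $\sigma'$ is comparable with $\sigma$. It cannot properly extend $\sigma$, since $\sigma\notin T_u$. So $\sigma'\preceq\sigma$, and (L2) applies.

Let $\delta_e$ be the least of the finitely many numbers $\delta_{T_u}$ with $|u|=e$. At step $e$ of the construction we have a string $u$ of length $e$ and a string $\sigma_e$ such that:

- $\mathcal P_u$ meets $[\sigma_e]$;
- the extensions of $\sigma_e$ in $T_u$ are exactly the members of $L(\mathcal P_u,\sigma_e)$.

Begin with $u=\sigma_0=\epsilon$. At step $e$, let $\beta$ be the leftmost member of $\mathcal P_u\cap[\sigma_e]$. Since $\beta$ is not isolated, there are arbitrarily large $n>|\sigma_e|$ such that $\beta_n=0$ and $\mathcal P_u$ meets $[\beta_{1:n-1}1]$. Choose one so large that $r(m)<\delta_{e+1}$ for all $m\ge n$, and put $\sigma_{e+1}=\beta_{1:n-1}1$. Extend $u$ by $0$ if $\mathcal P_{u0}$ meets $[\sigma_{e+1}]$, and by $1$ otherwise. By (L3) and (3), both conditions are preserved.

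Let $\alpha=\bigcup_e\sigma_e$. It belongs to every class $\mathcal P_u$ used in the construction, because these classes are closed and nested. Suppose that $e\ge1$, that $|\sigma_e|<m\le|\sigma_{e+1}|$, and that $\alpha_m=0$. Then $\alpha_{1:m}$ is a prefix of the path $\beta$ used at step $e$. By (L3) and (2), $h_m>\delta_e>r(m)$.

It remains to show that $\alpha$ is incomplete. By construction, $\Phi^\alpha_e(e)$ diverges exactly when $u_e=0$. The oracle $\alpha\oplus\varnothing'$ can retrace the construction. Given $u$ and $\sigma_e$, it computes $\beta$, finds $\sigma_{e+1}$ as the shortest prefix of $\alpha$ that leaves $\beta$, and decides the next bit of $u$. Hence $\alpha'\le_T\alpha\oplus\varnothing'$, which rules out $\varnothing'\le_T\alpha$. □

**Corollary 5.2.2.** *Let $f:\mathbb N\to\mathbb Q^{\ge0}$ be computable. There is a $\lambda$-difference random sequence with $H_n\ge f(n)$ for all large $n$ if and only if $f(n)=o(n)$. The "if" direction does not require $f$ to be computable.*

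*Proof.* Necessity is Corollary 3.2.2(3). For sufficiency, apply Theorem 5.2.1 to the nonincreasing sequence $r(n)=3\sup_{m\ge n}f(m)/m$. By the law of large numbers, for large $n$ at least $n/3$ of the positions $m\le n$ satisfy $h_m>r(m)\ge r(n)$. Thus $H_n\ge nr(n)/3\ge f(n)$. □

### 5.3 A Negative Result for Weak 2-Randomness

Long quiet stretches can alternate with long bursts of errors. This can happen even on a weakly 2-random sequence, that is, one belonging to every $\Sigma^0_2$ class of measure one.

**Theorem 5.3.1.** *For every computable $G:\mathbb N\to\mathbb N$, there are a weakly 2-random $\alpha$ and a rational $\delta>0$ with the following property. For infinitely many $m$, every $n\in(m,G(m)]$ with $\alpha_n=0$ belongs to $E_\delta(M,\alpha)$.*

*Proof.* We build a single c.e. tree that offers a burst inside every $\Pi^0_1$ subclass of $\mathcal P$ that meets its set of paths. Put $m_0=0$ and $m_{s+1}=\max(G(m_s),m_s+1)$, and call $(m_s,m_{s+1}]$ *block $s$*. Let $(\mathcal Q_i)$ effectively list the $\Pi^0_1$ subclasses of $\mathcal P$, each infinitely often, with $\mathcal Q_0=\mathcal P$.

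*Instructions.* Identify the natural numbers computably with triples $s=\langle\vec s,\rho,t\rangle$, where $\vec s$ is a finite sequence of numbers, $\rho$ is a string, and $t$ is a number. Choose the coding so that $s\ge|\rho|$, and hence $m_s\ge|\rho|$. Let $i$ be the length of $\vec s$. A string $\tau$ *obeys* $s$ if $|\tau|\le m_s$, or $\rho\not\preceq\tau$, or
$$\tau_{1:\min(|\tau|,m_{s+1})}\in L(\mathcal Q_i,\tau_{1:m_s}).$$
This relation is c.e., and it passes to prefixes of $\tau$. Let $\mathcal C_s$ be the set of sequences all of whose prefixes obey $s$. Membership in $\mathcal C_s$ depends only on the first $m_{s+1}$ bits, and $\varnothing'$ computes this clopen set from $s$. Its complement is contained in $[\rho]$.

*Selecting instructions.* We define a total $\varnothing'$-computable function $p$ on finite sequences. Given $(s_0,\dots,s_{i-1})$, let $n=\max\{m_{s_j+1}:j<i\}$, with $n=0$ if $i=0$. Find $l\ge n$ such that
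$$2^{-l}<2^{-i-1}\lambda(\mathcal Q_j\cap[\tau])\quad\text{for all }j<i\text{ and }|\tau|\le n\text{ with }\mathcal Q_j\cap[\tau]\ne\varnothing.\tag{4}$$
This is possible because the finitely many measures involved are positive. Let $p(s_0,\dots,s_{i-1})$ be the first string of length $l$ whose cylinder meets $\mathcal Q_i\cap\bigcap_{j<i}\mathcal C_{s_j}$, or $0^l$ if there is none.

Fix a computable approximation $p_t$ converging to $p$. Recursively define
$$\rho_i=p(s_0,\dots,s_{i-1}),\qquad s_i=\langle(s_0,\dots,s_{i-1}),\rho_i,t_i\rangle,$$
where $t_i$ is the least stage from which $p_t(s_0,\dots,s_{i-1})$ is constant.

The set $A=\{s_i:i\in\mathbb N\}$ is co-c.e. Indeed, a number belongs to $A$ exactly when it and its listed predecessors are nested as displayed, and each of these triples $\langle\vec s,\rho,t\rangle$ satisfies the $\Pi^0_1$ condition
$$\big(\forall t'\ge t\big)\ p_{t'}(\vec s)=\rho\qquad\text{and}\qquad\big(t=0\ \text{ or }\ p_{t-1}(\vec s)\ne\rho\big).$$

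Let $T$ be the tree of strings that obey every $s\in A$. It is c.e., because $\tau\in T$ is the conjunction, over the finitely many $s$ with $m_s<|\tau|$, of the c.e. conditions "$s\notin A$ or $\tau$ obeys $s$". Its set of paths is $\mathcal C=\bigcap_i\mathcal C_{s_i}$.

*Claim.* If $\mathcal Q_i$ meets $\bigcap_{j<i}\mathcal C_{s_j}$, then there is a string $\tau$ of length $m_{s_i+1}$ such that:

- (a) $\mathcal Q_i\cap[\tau]\cap\mathcal C$ has positive measure;
- (b) $\tau_{1:n-1}1\notin T$ for every $n$ in block $s_i$ with $\tau_n=0$.

To prove the claim, note that $[\rho_i]$ meets $\mathcal Q_i\cap\bigcap_{j<i}\mathcal C_{s_j}$. Since $|\rho_i|\ge m_{s_j+1}$, we have $[\rho_i]\subseteq\mathcal C_{s_j}$ for each $j<i$. Let $\beta$ be the leftmost member of $\mathcal Q_i\cap[\rho_i]$, and let $\tau$ be its prefix of length $m_{s_i+1}$. Then $\beta$ is also the leftmost member of $\mathcal Q_i$ extending its own first $m_{s_i}$ bits. By (L3), we obtain both (b) and $[\tau]\subseteq\mathcal C_{s_i}$. Finally, (4) gives
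$$\lambda([\tau]\setminus\mathcal C)\le\sum_{j>i}\lambda(\rho_j)<\lambda(\mathcal Q_i\cap[\tau]),$$
which proves (a).

*Choosing the sequence.* We construct decreasing $\Pi^0_1$ classes $\mathcal R_k\subseteq\mathcal P$, each meeting $\mathcal C$. Put $\mathcal R_0=\mathcal P$, which meets $\mathcal C$ by the claim for $i=0$. Given $\mathcal R_k$, choose $i\ge k$ with $\mathcal Q_i=\mathcal R_k$, and take $\tau$ from the claim. The $k$-th $\Sigma^0_2$ class of measure one, in some fixed listing, is a union of $\Pi^0_1$ classes. By (a), one of them, say $\mathcal D$, meets $\mathcal R_k\cap[\tau]\cap\mathcal C$. Put $\mathcal R_{k+1}=\mathcal R_k\cap[\tau]\cap\mathcal D$.

By compactness, there is $\alpha\in\mathcal C\cap\bigcap_k\mathcal R_k$. It is weakly 2-random, it belongs to $\mathcal P$, and all its prefixes lie in $T$. By (b) and (2), in infinitely many blocks every zero of $\alpha$ belongs to $E_{\delta_T}$. □

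**Corollary 5.3.2.** *There is a weakly 2-random sequence on which some $E_\delta$ has upper density at least $1/2$. On this sequence, $\limsup_nH_n/n>0$.*

*Proof.* Take $G(m)=m^2$ and use the law of large numbers. □

By Lemma 2.3.3, applied to the indicator function of $T$, this sequence is not SD random. Weak 2-randomness implies Oberwolfach randomness, which implies density randomness [3, 16]. As a by-product, neither of the latter two notions implies SD randomness. Both implications were left open in [13, Section 8.2].

### 5.4 Demuth Randomness

To complete the comparison, we record what follows from the tail bound
$$\lambda\{H_n\ge\ln(1/c)+x\}\le e^{-x/2}$$
of Hutter and Muchnik [11, Lemma 4]. Recall that a Demuth test is a sequence of $\Sigma^0_1$ classes $\mathcal U_k$ with $\lambda(\mathcal U_k)\le2^{-k}$ whose indices are given by an $\omega$-c.e. function. A sequence is Demuth random if it belongs to only finitely many components of each such test.

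**Proposition 5.4.1.** *Let $g$ be a computable order. On every Demuth random sequence, $H_n/g(n)\to0$. On every weakly 2-random sequence, $\liminf_nH_n/g(n)=0$.*

*Proof.* Let $n_k$ be least with $g(n_k)\ge k^2$. On each string of length $n_k$, the value of $H_{n_k}$ is a computable function of the numbers $M(\tau)$ with $|\tau|\le n_k$. These numbers all lie in $[c2^{-n_k},1]$. So we can compute a precision $2^{-l(k)}$ for them that determines all values of $H_{n_k}$ to within $1$.

When rounded down to that precision, the increasing approximation to each $M(\tau)$ changes at most $2^{l(k)}$ times. We therefore obtain finite rational tables $\widehat H_k$, given by an $\omega$-c.e. function of $k$, with $|\widehat H_k-H_{n_k}|\le1$.

Fix an integer $b\ge\ln(1/c)$. By the tail bound, the clopen sets $\mathcal U_k=\{\widehat H_k>2k+b+1\}$ form a Demuth test. Outside $\mathcal U_k$ we have $H_{n_k}\le2k+b+2$.

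A Demuth random sequence avoids almost all $\mathcal U_k$. For large $k$ and $n_k\le n<n_{k+1}$, this gives $H_n/g(n)\le(2k+b+4)/k^2$. A weakly 2-random sequence avoids infinitely many $\mathcal U_k$, because each $\bigcap_{k\ge j}\mathcal U_k$ is a null $\Pi^0_2$ class. Along those $k$, the ratio $H_{n_k}/g(n_k)$ tends to $0$. □

## 6 Conclusion

### 6.1 Main Contributions

Whenever Solomonoff induction makes infinitely many errors of a fixed size on a Martin-Löf random sequence $\alpha$, there is a least Turing degree above $\alpha$ that can set deadlines for them. It is the degree of $\alpha\oplus\varnothing'$, whatever the measure, the optimal semimeasure, or the size of the errors. Among Martin-Löf random sequences, the difference random ones are exactly those on which Solomonoff's theorem has no counterexample function computable from the data.

For the uniform measure and any universal mixture, the cumulative loss separates four notions of randomness. In the table, $g$ is any computable order.

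| Randomness of the data | Guaranteed | Still possible |
|---|---|---|
| Martin-Löf | | $\liminf H_n/n>0$ |
| Difference | $\liminf H_n/n=0$ | $H_n\ge f(n)$ eventually, for any given $f=o(n)$ |
| Weak 2 | $\liminf H_n/g(n)=0$ | $\limsup H_n/n>0$ |
| Demuth | $\lim H_n/g(n)=0$ | |

### 6.2 Open Questions

Our critic has access to the data. Which Martin-Löf random sequences admit a deadline that is computable outright? By Theorem 3.2.1 they must be Turing complete, but we have no characterization. We have also not determined which oracles, acting without the data, can set deadlines on some difference random sequence.

A further question concerns the normalized predictor, which rescales $M(0\mid\sigma)$ and $M(1\mid\sigma)$ so that they sum to one. Normalization replaces the vector $(\sqrt{M(x\mid\sigma)})_x$ by the nearest unit vector, so it increases $h$ by a factor of at most four. Hence a deadline for its Hellinger errors also computes $\varnothing'$ together with $\alpha$. Our lower bounds for a fixed mixture, however, rely on lost mass. We leave open whether condition (3) of Theorem 4.2.2 still characterizes difference randomness after normalization.

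## References

[1] J. Avigad, P. Gerhardy, and H. Towsner. "Local stability of ergodic averages". In: *Transactions of the American Mathematical Society* 362 (2010).

[2] B. Bauwens and G. Kuznetsov. *Solomonoff induction of selected bits and online classification*. 2026. arXiv: 2610.18632.

[3] L. Bienvenu, N. Greenberg, A. Kučera, A. Nies, and D. Turetsky. "Coherent randomness tests and computing the K-trivial sets". In: *Journal of the European Mathematical Society* 18 (2016).

[4] L. Bienvenu, R. Hölzl, J. S. Miller, and A. Nies. "Denjoy, Demuth, and density". In: *Journal of Mathematical Logic* 14 (2014). arXiv: 1308.6402.

[5] A. R. Day and J. S. Miller. "Cupping with random sets". In: *Proceedings of the American Mathematical Society* 142 (2014).

[6] A. R. Day and J. S. Miller. "Density, forcing, and the covering problem". In: *Mathematical Research Letters* 22 (2015). arXiv: 1304.2789.

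[7] R. G. Downey and D. R. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

[8] L. E. Dubins. "Rises and upcrossings of nonnegative martingales". In: *Illinois Journal of Mathematics* 6 (1962).

[9] J. N. Y. Franklin and K. M. Ng. "Difference randomness". In: *Proceedings of the American Mathematical Society* 139 (2011).

[10] S. M. Huttegger, S. Walsh, and F. Zaffora Blando. *Algorithmic randomness and the weak merging of computable probability measures*. arXiv: 2504.00440.

[11] M. Hutter and A. Muchnik. "On semimeasures predicting Martin-Löf random sequences". In: *Theoretical Computer Science* 382 (2007). arXiv: 0708.2319.

[12] C. G. Jockusch and R. I. Soare. "$\Pi^0_1$ classes and degrees of theories". In: *Transactions of the American Mathematical Society* 173 (1972).

[13] D. Kusum. *Inductive Success of Semimeasures on Random Sequences*. Master's thesis, Carnegie Mellon University, 2025.

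[14] T. Lattimore and M. Hutter. "On Martin-Löf convergence of Solomonoff's mixture". In: *Theory and Applications of Models of Computation*. LNCS 7876. Springer, 2013.

[15] K. Miyabe. "An optimal superfarthingale and its convergence over a computable topological space". In: *Algorithmic Probability and Friends*. Springer, 2013.

[16] K. Miyabe, A. Nies, and J. Zhang. "Using almost-everywhere theorems from analysis to study randomness". In: *The Bulletin of Symbolic Logic* 22 (2016).

[17] T. Tao. "Norm convergence of multiple ergodic averages for commuting transformations". In: *Ergodic Theory and Dynamical Systems* 28 (2008).

[18] V. G. Vovk. "On a randomness criterion". In: *Soviet Mathematics Doklady* 35 (1987).

[19] I. Wood, P. Sunehag, and M. Hutter. *(Non-)Equivalence of universal priors*. 2011. arXiv: 1111.3854.
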